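# The Cost of Adaptivity is Paid Once: Renewing the Budget of a Natural Privacy Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural privacy filter accepts adaptively chosen queries for as long as their exact composition fits within a budget. It is known that it can leak more than that budget. We ask whether the excess accumulates when the budget is renewed, say once a day, and show that for pure and Gaussian budgets it does not. If the budgets $B_1,\dots,B_n$ are arbitrary $\varepsilon$-DP privacy loss distributions, then $n$ consecutive sessions cost at most the exact composition of the budgets together with one $11\varepsilon$-GDP query. This holds for any number of sessions, any number of rounds, and any queries. If every budget is $\mu$-GDP, then $n$ sessions are $\mu\sqrt{n+\kappa}$-GDP, where the optimal overhead satisfies $1+\kappa=\Theta(\log(2+\min\{n,\mu\}))$. In contrast, whenever the filter fails, bounding each session separately and composing the bounds gives an overhead linear in $n$. Finally, the sessions must be consecutive: for large $\mu$, interleaving them forces a linear overhead.

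## 1 Introduction

A privacy filter [RRUV16] lets an analyst choose the privacy cost of each query after seeing earlier answers, and stops the interaction when a budget runs out. For pure differential privacy (DP), Rényi DP [FZ21] and Gaussian DP (GDP) [ST22, KTH23], the usual composition rule gives a valid filter. These notions summarize each query by a number, which wastes budget. The *natural filter* instead composes the full privacy loss distributions (PLDs) of the queries and compares the result with a budget PLD.

Regehr, Hu, Leeman, Manurangsi, Tholoniat and Lécuyer [RHL+26], and independently Tran, Koskela, Räisä and Honkela [TKRH26], showed that the natural filter can overspend. By [RHL+26], this happens even for pure DP queries and even for a Gaussian budget. These results concern one run of the filter. Deployed systems, however, may issue a fresh budget every day [TKB+17], and a user then cares about the total over all days. This suggests our question:

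> If the natural filter can overspend in every session, how much does it overspend in $n$ sessions?

One expects the excess to grow linearly. We show that it stays bounded. Our contributions are as follows.

- In §4, we prove a *ridge inequality*. At every Rényi order, it bounds the distortion that adaptivity can cause by the amount of budget that the analyst leaves unspent.
- In §5, we show that one Gaussian query repairs the natural filter exactly, for all $\varepsilon$-DP budgets at once. Consequently, any filter for $\varepsilon$-DP queries can treat a whole natural-filter session as a single query, in return for a one-time charge.
- In §6, we show that for Gaussian budgets the total overhead is $O(\log(2+\min\{n,\mu\}))$ sessions. For $\mu\le1$, this is an absolute constant.
- In §7, we prove a matching lower bound, and we show that concurrent sessions can have linear overhead.

The closest earlier result is the upper bound of [RHL+26, §8], which inflates the parameters of one $(\varepsilon,\delta)$ session by a polylogarithmic factor. Our guarantees cannot be obtained by composing single-session bounds, even exact ones (Remark 6). The GDP residue filter of [RHL+26] is exactly valid but charges each query separately. The adaptive central limit theorem of [TKRH26] requires small queries and has an additive error. We allow arbitrary queries and obtain exact Blackwell domination.

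We build on three existing ideas. The Bellman equation and the residue argument come from [RHL+26]. The stopping argument in §4 is the one behind the principle of conditioning for characteristic functions [Jak86]. The creation of dominance by adding independent noise is known as catalysis [AN09, MPST21], and Mu, Pomatto, Strack and Tamuz [MPST24] use wide truncated Gaussians for this purpose. Their constructions require strict inequalities between moment generating functions, and the catalyst depends on the pair being compared. We need a single catalyst for all analysts and budgets, with no margin.

## 2 Overview of Results and Techniques

Write $\oplus$ for composition of PLDs, $\preceq$ for the Blackwell order, and $G_\mu$ for the PLD of a $\mu$-GDP Gaussian query. Let $\mathcal A(B)$ be the set of PLDs of complete interactions with the natural filter with budget $B$. The filter fails when some $A\in\mathcal A(B)$ has $A\not\preceq B$.

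### 2.1 One Gaussian Repairs Every Session

**Theorem** (Informal, see Theorem 4). *If $B$ is $\varepsilon$-DP and $A\in\mathcal A(B)$, then $A\oplus G_{11\varepsilon}\preceq B\oplus G_{11\varepsilon}$.*

The same Gaussian appears on both sides, so it can be reused in the next session. Hence $n$ sessions cost at most $B^{\oplus n}\oplus G_{11\varepsilon}$.

To prove this, consider the privacy profile of $B$ minus that of $A$. This gap may be negative in places, and we must show that Gaussian smoothing makes it nonnegative everywhere. The Laplace transform $\Delta$ of a nonnegative function satisfies $|\Delta(\alpha+i\xi)|\le\Delta(\alpha)$. We show that the gap satisfies this inequality up to a factor of 13, once one more copy of $B$ is composed on both sides. The inequality is homogeneous in $\Delta$, so the amount of smoothing needed does not grow as the analyst gets closer to exhausting the budget.

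### 2.2 How Many Extra Sessions Does a Gaussian Budget Cost?

**Theorem** (Informal, see Theorems 7 and 12). *For the budget $G_\mu$, the overhead $\kappa$ of $n$ consecutive sessions satisfies $1+\kappa=\Theta(\log(2+\min\{n,\mu\}))$. For large $\mu$, the overhead of $n$ concurrent sessions is at least $n/20$.*

Here the later sessions supply the smoothing. When $\mu$ is large, the $j$-th session from the end contributes an overhead of roughly $1/j$ at most. Once $j$ exceeds a constant multiple of $1+\mu^2$, the ridge inequality improves this to $e^{-\Omega(\sqrt j)}$, which is summable. For the lower bounds, we construct a session in which one adaptive decision steers the privacy loss away from any prescribed value.

## 3 Preliminaries

As in [RHL+26], we fix two neighbouring datasets. A mechanism has output laws $P,Q$ and privacy loss $Z=\log(dP/dQ)$. Its PLD $L$ is the law of $Z$ under $P$, and its privacy profile is
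$$\delta_L(t)=\mathbb E_{Z\sim L}(1-e^{t-Z})_+,\qquad t\in\mathbb R.$$
We have $L\preceq L'$ if and only if $\delta_L\le\delta_{L'}$. Convolution $\oplus$ is monotone for this order, and the supremum of a family of PLDs is given by the pointwise supremum of their profiles.

We write $\mathrm{Id}$ for the zero PLD and $R_\varepsilon$ for the PLD of $\varepsilon$-randomized response. A PLD is $\varepsilon$-DP if it is dominated by $R_\varepsilon$, in which case $|Z|\le\varepsilon$. It is convenient to index Gaussians by variance: $G[v]:=G_{\sqrt v}=N(v/2,v)$, with density $\varphi_v$. Throughout, $C,c$ and their subscripted variants are positive absolute constants, and $H_n=\sum_{j=1}^n1/j$.

A privacy rule $\Gamma$ specifies the PLDs that may be queried next, given those queried so far. Its cost $\mathrm{PLD}(\Gamma)$ is the supremum over all analysts. We use two facts from [RHL+26, §§3–4].

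- **Composition.** If a first stage has PLD $A$, and after every outcome the continuation has PLD at most $U$, then the whole interaction has PLD at most $A\oplus U$.
- **Bellman equation.** $\mathrm{PLD}(\Gamma)=\sup_L\,L\oplus\mathrm{PLD}(\Gamma|_L)$, where $L$ ranges over legal first moves and $\Gamma|_L$ is the rule that remains.

They also show that the cost of an infinite rule is the supremum over its finite truncations. None of our bounds depends on the number of rounds, so we consider only finite interactions.

**Definition 1.** A *session with budget $B$* is an adaptive sequence of queries whose PLDs $L_1,\dots,L_k$, each determined by the preceding transcript, satisfy
$$W:=L_1\oplus\dots\oplus L_k\preceq B$$
on every transcript. We write $\mathcal A(B)$ for the set of PLDs of such sessions.

These are the interactions that the natural filter allows, padded with zero-loss queries. A filter that composes upper bounds on the true PLDs also produces sessions in this sense. The worst-case cost $U_n$ of $n$ consecutive sessions, each of which may depend on all earlier outputs, satisfies
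$$U_0=\mathrm{Id},\qquad U_{n+1}=\sup\{A\oplus U_n:A\in\mathcal A(B)\}.\tag{1}$$

**Transforms.** Call $L$ *regular* if $P$ and $Q$ are mutually absolutely continuous and $M_L(s):=\mathbb E_Qe^{sZ}$ exists for all $s\in\mathbb C$. Pure and Gaussian PLDs are regular. By data processing, so is anything dominated by a regular PLD. Put $q(s)=s(s-1)/2$. Then $M_{L\oplus L'}=M_LM_{L'}$ and $M_{G[v]}=e^{vq}$.

**Proposition 2.** *For regular $L,L'$,*
$$\frac{M_{L'}(s)-M_L(s)}{q(s)}=2\int(\delta_{L'}-\delta_L)(t)\,e^{(s-1)t}\,dt,\tag{2}$$
*and this function is entire. Suppose it equals $e^{Tq(s)}F(s)$ with $T>0$, and is integrable on vertical lines. Then*
$$\delta_{L'}(t)-\delta_L(t)=\tfrac12\varphi_T(t)\,\mathbb E_{\xi\sim N(0,1/T)}\operatorname{Re}F(\alpha+i\xi),\qquad\alpha=\tfrac12+\tfrac tT.\tag{3}$$

*Proof.* Apply Taylor's formula with integral remainder to $x^s$ around $x=1$, set $x=e^Z$, and take expectations under $Q$. This gives
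$$M_L(s)-1=s(s-1)\int\big(\delta_L(t)-(1-e^t)_+\big)e^{(s-1)t}\,dt.$$
The integrand is nonnegative for real $s$, so the integral converges absolutely everywhere. Subtracting gives (2). Formula (3) is Fourier inversion on the line $s=\alpha+i\xi$, along which $Tq(s)-(s-1)t=-T(\alpha-1)^2/2-T\xi^2/2$. ∎

**Error curves.** In §7 and the appendix we use
$$b_L(t):=e^{-t/2}(1-\delta_L(t))=\mathbb E_Q\,e^{Z/2-|Z-t|/2}\le e^{-|t|/2}.$$
Thus $L\preceq L'$ if and only if $b_L\ge b_{L'}$, and exchanging $P$ and $Q$ replaces $t$ by $-t$. With $Z$ the loss of $A$,
$$b_{A\oplus U}(t)=\mathbb E_Q\big[e^{Z/2}b_U(t-Z)\big],\qquad\int b_L=4M_L(\tfrac12).\tag{4}$$
Since $-|x|/2\le(\alpha-\frac12)x$ for $\alpha\in[0,1]$, we also have $b_{G[T]}\le e^{-J_T}$, where
$$J_T(t):=\max_{\alpha\in[0,1]}\{(\alpha-\tfrac12)t-Tq(\alpha)\}=\begin{cases}T/8+t^2/(2T),&|t|\le T/2,\\|t|/2,&|t|\ge T/2.\end{cases}$$

## 4 A Ridge Inequality for the Natural Filter

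Fix a regular budget $B$, and write $\Delta_L=(M_B-M_L)/q$. If $W\preceq B$, the integrand in (2) is nonnegative for real $s$, so
$$|\Delta_W(\alpha+i\xi)|\le\Delta_W(\alpha).\tag{5}$$
The PLD of a session need not be dominated by $B$, but it inherits a version of (5).

**Lemma 3.** *Every $A\in\mathcal A(B)$ is regular, and for all $s=\alpha+i\xi$,*
$$|M_B(s)\,\Delta_A(s)|\le13\,M_B(\alpha)\,\Delta_A(\alpha).$$

*Proof.* Let $S_j$ be the privacy loss of the first $j$ rounds, and let $S=S_k$. Tilt each round by its normalized exponential of order $\alpha$. This gives a probability measure on transcripts with density $e^{\alpha S}/M_W(\alpha)$ relative to $Q$, whose expectation we denote by $\mathbb E_\alpha$. Then
$$M_A(s)=\mathbb E_\alpha\big[e^{i\xi S}M_W(\alpha)\big].\tag{6}$$
Each query is regular and $M_W(\alpha)\le\max\{1,M_B(\alpha)\}$, so $A$ is regular. By continuity we may assume $\alpha\notin\{0,1\}$. Taking $\xi=0$ in (6) gives $\Delta_A(\alpha)=\mathbb E_\alpha\Delta_W(\alpha)\ge0$.

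Let $z=M_B(s)/M_B(\alpha)$, which we may assume is nonzero. Define
$$\Pi_j=\prod_{l\le j}\frac{M_{L_l}(s)}{M_{L_l}(\alpha)},\qquad\Pi=\Pi_k=\frac{M_W(s)}{M_W(\alpha)}.$$
The factors are the conditional characteristic functions of the losses under the tilted measure. Hence $|\Pi_j|\le1$ is nonincreasing in $j$ and is known before round $j$.

Let $\tau$ be the last $j\in\{0,\dots,k\}$ with $|\Pi_j|\ge|z|/2$. This is a stopping time, and $e^{i\xi S_j}/\Pi_j$ stopped at $\tau$ is a bounded martingale of mean one. We claim that
$$\Big|e^{i\xi S}-z\,\frac{e^{i\xi S_\tau}}{\Pi_\tau}\Big|\le\frac{6|\Pi-z|}{|z|}.$$
If $\tau=k$, the left side is $|\Pi-z|/|\Pi|\le2|\Pi-z|/|z|$. If $\tau<k$, it is at most 3, while $|\Pi-z|\ge|z|/2$. Taking expectations,
$$|\mathbb E_\alpha e^{i\xi S}-z|\le\frac6{|z|}\,\mathbb E_\alpha|\Pi-z|.\tag{7}$$

Next, we bound the right side by the unspent budget. We have the identity
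$$M_B(\alpha)(z-\Pi)=q(s)\Delta_W(s)-\Pi\,q(\alpha)\Delta_W(\alpha).$$
Since $|q(\alpha)|\le|q(s)|$, (5) gives $M_B(\alpha)\,\mathbb E_\alpha|z-\Pi|\le2|q(s)|\Delta_A(\alpha)$. Finally, (6) gives
$$q(s)\Delta_A(s)=M_B(\alpha)\big(z-\mathbb E_\alpha e^{i\xi S}\big)+q(\alpha)\,\mathbb E_\alpha\big[e^{i\xi S}\Delta_W(\alpha)\big].$$
Together with (7), this yields $|\Delta_A(s)|\le(12/|z|+1)\Delta_A(\alpha)\le13\Delta_A(\alpha)/|z|$. ∎

The consequence $\Delta_A(\alpha)\ge0$ is the guarantee of the Rényi filter [FZ21], here at all real orders:
$$M_A\ge M_B\ \text{ on }[0,1],\qquad M_A\le M_B\ \text{ on }\mathbb R\setminus(0,1).\tag{8}$$

## 5 Pure Budgets

**Theorem 4.** *If $B\preceq R_\varepsilon$ and $A\in\mathcal A(B)$, then $A\oplus G_{11\varepsilon}\preceq B\oplus G_{11\varepsilon}$.*

*Proof.* By (3) and continuity, it suffices to show $\mathbb E\operatorname{Re}\Delta_A(\alpha+i\xi)\ge0$ for each $\alpha\notin\{0,1\}$, where $x:=\varepsilon\xi\sim N(0,1/121)$. If $\Delta_A(\alpha)=0$, then Lemma 3 and analyticity give $\Delta_A\equiv0$. Otherwise, set
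$$f(w)=\frac{\Delta_A(\alpha+w)}{\Delta_A(\alpha)},\qquad m(w)=\frac{M_B(\alpha+w)}{M_B(\alpha)}.$$
The realized loss $S$ lies in the support of $W$ almost surely. Therefore $A$, $B$, $W$ and the differences of their profiles are all supported in $[-\varepsilon,\varepsilon]$.

*Low frequencies.* Suppose $|x|\le1/2$. Then $|\Pi|\ge\cos x>1/2$, so $\tau=k$ in the proof of Lemma 3, and $\mathbb E_\alpha[e^{i\xi S}/\Pi]=1$. With (6), this gives
$$\Delta_A(s)=\mathbb E_\alpha\big[e^{i\xi S}\cdot\Delta_W(s)\cdot\Pi^{-1}\big].$$
Each of the three factors has argument at most $|x|$ in absolute value. Their product has modulus at least $\Delta_W(\alpha)\cos x$. Since $3|x|<\pi/2$,
$$\operatorname{Re}f(i\xi)\ge\cos x\cos3x\ge1-5x^2.\tag{9}$$

*High frequencies.* The entire function $mf$ has exponential type at most $2\varepsilon$, and by Lemma 3 it is bounded by 13 on the imaginary axis. The Phragmén–Lindelöf principle [Boa54, Ch. 6] therefore gives $|m(w)f(w)|\le13e^{2\varepsilon|\operatorname{Re}w|}$. Also $|m(w)|\le e^{\varepsilon|\operatorname{Re}w|}$.

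To divide by $m$, let $\mathrm{av}_R$ denote the average over $|w|=R$. Since $m(0)=1$, Jensen's formula gives $\mathrm{av}_R\log^+|1/m|\le\mathrm{av}_R\log^+|m|$. As $\mathrm{av}_R|\operatorname{Re}w|=2R/\pi$,
$$\mathrm{av}_R\log^+|f|\le\log13+6\varepsilon R/\pi\le\log13+2\varepsilon R.$$
The function $\log|f|$ is subharmonic, and the Poisson kernel at half the radius is at most 3. Taking $R=2|\xi|$ gives
$$|f(i\xi)|\le13^3e^{12|x|}.\tag{10}$$

A Chernoff bound gives $\mathbb E[e^{12|x|};|x|>\frac12]\le2e^{6-121/8}$. By (9) and (10),
$$\mathbb E\operatorname{Re}f(i\xi)\ge1-\tfrac5{121}-2(13^3+1)e^{6-121/8}>0.4.\qquad∎$$

Given a privacy rule $\Gamma$, let $\Gamma^\sharp$ be the protocol in which each legal move $B$ opens a session with budget $B$. The session must end before the next move is made.

**Corollary 5.** *If every move of $\Gamma$ is $\varepsilon$-DP, then*
$$\mathrm{PLD}(\Gamma^\sharp)\preceq\mathrm{PLD}(\Gamma)\oplus G_{11\varepsilon}.$$
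*In particular, consecutive sessions with $\varepsilon$-DP budgets $B_1,\dots,B_n$ cost at most $B_1\oplus\dots\oplus B_n\oplus G_{11\varepsilon}$.*

*Proof.* We use induction on the length of $\Gamma$; length zero is trivial. Suppose the first session has budget $B$ and PLD $A$. By composition and the induction hypothesis, the interaction costs at most
$$A\oplus G_{11\varepsilon}\oplus\mathrm{PLD}(\Gamma|_B)\preceq B\oplus G_{11\varepsilon}\oplus\mathrm{PLD}(\Gamma|_B)\preceq G_{11\varepsilon}\oplus\mathrm{PLD}(\Gamma).$$
The two inequalities are Theorem 4 and the Bellman equation. ∎

**Remark 6.** Two more familiar approaches cannot give these results.

*Composing single-session bounds.* We have $U_1\succeq B$, since the analyst may query $B$ itself. If the filter fails, then $U_1\ne B$, and (4) gives $M_{U_1}(\frac12)<M_B(\frac12)$. Hence $U_1^{\oplus n}\preceq B^{\oplus n'}$ forces $n'\ge(1+\Omega_B(1))n$. Likewise, no regular $K$ satisfies $U_1^{\oplus n}\preceq B^{\oplus n}\oplus K$ for all $n$.

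*Using only the Rényi guarantee.* Take $B=R_a\oplus R_a$ and $A=R_d$, where $a>0$ and $\cosh(d/2)=\cosh^2(a/2)$, so that $d<2a$. The difference $M_B-M_A$ is a sum of five exponentials, so it has at most four real zeros. These are $0$, $1$ and a double zero at $\frac12$, and (8) follows. But $\Delta_A(\frac12)=0$. By (2), $A\oplus K\preceq B\oplus K$ with $K$ regular would force $M_A=M_B$, which is false.

## 6 Gaussian Budgets

From now on, $B=G_\mu$ and $v=\mu^2$. Let $\kappa(n,\mu)$ be the least $\kappa$ such that $U_n\preceq G[(n+\kappa)v]$. Querying $n$ Gaussians shows that $\kappa\ge0$.

**Theorem 7.** *Uniformly over $n\ge1$ and $\mu>0$,*
$$1+\kappa(n,\mu)=\Theta\big(\log(2+\min\{n,\mu\})\big).$$

We prove the upper bound here and the lower bound in §7. The main step shows that a session has a nearly lossless Gaussian residue.

**Lemma 8.** *There are constants $C_0\ge1$ and $c_0>0$ such that, for $A\in\mathcal A(G[v])$ and $V\ge C_0v(1+v)$,*
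$$A\oplus G[V]\preceq G\big[V+v+2v\,e^{-c_0\sqrt{V/v}}\big].$$

*Proof.* Let $T=V+v$ and $K=\sqrt{T/v}$. Put $r=M_Ae^{-vq}$ and $F=(1-r)/q$, so that (3) applies to $L=A\oplus G[V]$ and $L'=G[T]$. Fix a real $\alpha$, and write $\eta=F(\alpha)\ge0$ and $f(x)=\operatorname{Re}F(\alpha+ix/\mu)$. Lemma 3 gives
$$|f(x)|\le13e^{x^2}\eta.\tag{11}$$

We first bound $F$ on a disc. By (8) and convexity, $|(\log M_A)'|\le v/2$ on $[0,1]$, and $r\le1$ outside this interval. Hence $\log\max\{1,r\}$ is $v$-Lipschitz on $\mathbb R$. For $|s-\alpha|\le6/\mu$, it follows that
$$|r(s)|\le r(\operatorname{Re}s)\,e^{v(\operatorname{Im}s)^2/2}\le e^{6\mu+18}\big(1+|q(\alpha)|\eta\big).$$
One of the circles about $\alpha$ of radii $2/\mu$, $4/\mu$, $6/\mu$ stays at distance at least $1/\mu$ from both $0$ and $1$. On that circle, $|q(s)|\ge1/(2v)$ and $|q(s)|\ge|q(\alpha)|/49$. By the maximum principle,
$$|F(s)|\le H:=Ce^{6\mu}(v+\eta)\qquad\text{for }|s-\alpha|\le2/\mu.$$

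Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $N=\lfloor K/300\rfloor$. Cauchy's estimates give $|f-p|\le H2^{-N}$ on $[-1,1]$. By (11), $|p|\le\rho:=36\eta+H2^{-N}$ there. Bernstein's inequality $|p'(x)|\le N\rho/\sqrt{1-x^2}$ then gives $|p(x)-\eta|\le2N\rho|x|$ on $[-1,1]$. Using (11) outside this interval, we get for all real $x$
$$f(x)\ge\eta-H2^{-N}-2N\rho|x|-14\eta\,e^{x^2}\mathbf 1_{|x|>1}.$$

Now let $x\sim N(0,K^{-2})$, and recall that $K^2\ge C_0(1+\mu^2)$. With $c_0=10^{-3}$ and $C_0$ sufficiently large,
$$\mathbb Ef(x)\ge\frac\eta2-2H2^{-N}\ge\frac\eta2-e^{-c_0K}(v+\eta)\ge-ve^{-c_0K}.$$
Put $u=2ve^{-c_0K}$. Then (3) gives $\delta_{A\oplus G[V]}\le\delta_{G[T]}+\frac u4\varphi_T$.

It remains to absorb the last term. By (2), $\delta_{G[T+u]}-\delta_{G[T]}=\frac12\int_0^u\varphi_{T+y}\,dy$. For large $C_0$ we have $u\le\min\{1,T\}$. Hence, for $0\le y\le u$,
$$\varphi_{T+y}/\varphi_T\ge\sqrt{T/(T+y)}\;e^{-y/8}\ge\tfrac12.$$
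Thus $A\oplus G[V]\preceq G[T+u]$, and $K\ge\sqrt{V/v}$ finishes the proof. ∎

This already gives a valid GDP filter with exact accounting inside each session.

**Corollary 9.** *Let $\mu\le1$. Consecutive sessions with adaptively chosen budgets $G_{\mu_i}$, subject to $\mu_i\le\mu$ and $\sum_i\mu_i^2\le R$, cost at most $G[R+C\mu^2]$.*

*Proof.* Define
$$\Psi(R)=R+2C_0v+2\int_0^Re^{-c_0\sqrt{y/v}}\,dy\le R+Cv.$$
We show by induction on the number of sessions that the cost is at most $G[\Psi(R)]$. Let the first session have PLD $A$ and budget $G[v_1]$, and put $V=\Psi(R-v_1)\ge\max\{R,2C_0v\}$. Lemma 8 applies, and its loss term satisfies
$$2v_1e^{-c_0\sqrt{V/v_1}}\le2v_1e^{-c_0\sqrt{R/v}}\le2\int_{R-v_1}^Re^{-c_0\sqrt{y/v}}\,dy.$$
Hence $A\oplus G[V]\preceq G[\Psi(R)]$. ∎

For large $\mu$, the last $O(\mu^2)$ sessions have too little budget after them for Lemma 8 to apply. They are covered by the next bound, which is proved in Appendix A.

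**Lemma 10.** *For $\mu\ge1$, we have $\kappa(n,\mu)\le1+8H_n+700\sqrt{nH_n}/\mu$.*

*Proof of the upper bound in Theorem 7.* For $\mu\le1$, use Corollary 9. For $\mu>1$, let $n_0=\lceil2C_0v\rceil$. If $n\le n_0$, Lemma 10 gives $\kappa=O(H_n)$, which is $O(\log(2+\min\{n,\mu\}))$ because $n=O(\mu^2)$. For $j\ge n_0$, (1) and Lemma 8 give
$$\kappa(j+1,\mu)\le\kappa(j,\mu)+2e^{-c_0\sqrt j}.$$
These increments have a bounded sum. ∎

## 7 Lower Bounds

A Gaussian query has $\mathbb E_Qe^{\alpha Z}=e^{vq(\alpha)}$. We construct a session that nearly matches this value while keeping its tilted privacy loss away from a prescribed point.

**Lemma 11.** *Let $v$ be sufficiently large, $\alpha\in[\frac38,\frac58]$ and $z_0\in\mathbb R$. There is a session with budget $G[v]$ whose loss $Z$ satisfies, for all $\zeta\in[0,\frac18]$,*
$$\mathbb E_Q\exp(\alpha Z-\zeta|Z-z_0|)\le\exp\big(vq(\alpha)-\zeta v/16+C_2\sqrt v\big).$$

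*Proof.* Let $m=\lceil\sqrt v\rceil$ and $w=v-C_1\sqrt v$, with $C_1$ chosen below.

*Blocks.* For $a\in[\frac14,\frac34]$ and $\ell\in[w/8,w]$, an *$(a,\ell)$-block* consists of $m$ copies of the binary query with losses $x=\ell a/m$ and $-y=-\ell(1-a)/m$. Call $\sqrt{P(\omega)Q(\omega)}$ the *weight* of an outcome $\omega$. The two outcomes of the binary query have weights
$$e^{-x/2}\frac{1-e^{-y}}{1-e^{-x-y}}\qquad\text{and}\qquad e^{-y/2}\frac{1-e^{-x}}{1-e^{-x-y}}.$$
Both fractions lie in $[\frac12,1]$ for large $v$. An outcome of the block with total loss $z$ therefore has weight between $2^{-m}e^{-I(z)}$ and $e^{-I(z)}$, where
$$I(z)=\ell a(1-a)+(a-\tfrac12)z.$$
The possible losses form a grid of mesh at most $\sqrt v$ spanning $[-\ell(1-a),\ell a]$.

The session runs an $(\alpha,3w/8)$-block, followed by one of the two $(a_\pm,\ell_\pm)$-blocks given by
$$a_\pm=\alpha\pm\tfrac18,\qquad\ell_+=\frac{w(1-\alpha)}{8(1-a_+)},\qquad\ell_-=\frac{w\alpha}{8a_-}.$$

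*Both branches are legal.* By symmetry, it suffices to treat the $+$ branch. Write $W$ for its PLD, and $(a_i,\ell_i)$ and $I_i$ for the data of its two blocks. Rounding to the grids shows that $-\log b_W(t)$ is at most $C\sqrt v$ plus
$$\min_{z_1,z_2}\Big\{I_1(z_1)+I_2(z_2)+\tfrac12|z_1+z_2-t|\Big\}=\max_{\theta\in[0,1]}\big\{(\theta-\tfrac12)t+g(\theta)\big\}.$$
Here $z_i$ ranges over its interval, and $g(\theta)=\sum_i\ell_i\min\{\theta(1-a_i),\,a_i(1-\theta)\}$. The equality is the minimax theorem, applied after writing $|x|/2=\max_\theta(\theta-\frac12)x$.

Direct substitution gives $g(\alpha)=-wq(\alpha)$. Since $1-a_+\ge\frac14$,
$$\frac{g(a_+)}{1-a_+}=\frac{3w\alpha}8+\ell_+a_+=\frac{w\alpha}2+\frac{w}{64(1-a_+)}\le\frac{wa_+}2.\tag{12}$$
So the piecewise linear function $g$ lies below the concave function $-wq$ at its breakpoints and endpoints, and hence on all of $[0,1]$. It follows that $b_W\ge e^{-J_w-C\sqrt v}$.

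For $|t|\le3w/8$ we have $J_v(t)-J_w(t)\ge\frac7{128}(v-w)$. For large $C_1$, this gives $b_W(t)\ge e^{-J_v(t)}\ge b_{G[v]}(t)$. The largest loss of $W$ is the left side of (12), and the smallest is $-w(1-\alpha)/2$. Both have absolute value at most $3w/8$, so $b_W(t)=e^{-|t|/2}$ for all remaining $t$. Thus $W\preceq G[v]$.

*The adaptive choice.* Let $z_+=-w(1-\alpha)/8$ be the smallest loss of the $+$ block, and let $z_-=w\alpha/8$ be the largest loss of the $-$ block. They differ by $w/8$. After seeing the first loss $z_1$, the analyst can therefore choose a sign $\sigma$ with $|z_1+z_\sigma-z_0|\ge w/16$.

If the second loss is $z_2$ and $z=z_1+z_2$, substitution and the triangle inequality give
$$I_1(z_1)+I_2(z_2)=-wq(\alpha)+(\alpha-\tfrac12)z+\tfrac18|z_2-z_\sigma|,\tag{13}$$
$$|z-z_0|+|z_2-z_\sigma|\ge w/16.$$
Each of the $4^m$ transcripts thus contributes at most $\exp(wq(\alpha)-\zeta w/16)$ to the expectation in the statement. ∎

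*Proof of the lower bound in Theorem 7.* Since $\kappa\ge0$, we may assume that $\mu$ is large. Fix a smooth $\chi:[0,1]\to[0,1]$ supported in $[\frac38,\frac58]$ with $\chi(\frac12)=1$. Set
$$\Lambda_j=jvq-c\,vH_{j-1}\chi,$$
where $c\le2^{-11}$ is small enough that $|\Lambda_j''|\le2jv$. Let $k=\min\{n,\lfloor\mu/(2^{11}C_2)\rfloor\}$. We claim that for $1\le j\le k$,
$$b_{U_j}(t)\le\exp\big(\Lambda_j(\alpha)-(\alpha-\tfrac12)t\big)\qquad\text{for all }t\in\mathbb R,\ \alpha\in[0,1].\tag{14}$$

For $j=1$, this follows from $U_1\succeq G[v]$. Assume it holds for $j$. By (1) and (4), any choice of first session gives an upper bound on $b_{U_{j+1}}(t)$. If $\alpha\notin[\frac38,\frac58]$, a Gaussian query proves (14) for $j+1$.

Otherwise, apply (14) at $\alpha\pm\zeta$ and expand $\Lambda_j$ about $\alpha$. For $\zeta\le\frac18$, this gives
$$b_{U_j}(x)\le\exp\big(\Lambda_j(\alpha)-(\alpha-\tfrac12)x-\zeta|x-\Lambda_j'(\alpha)|+jv\zeta^2\big).\tag{15}$$
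Take $\zeta=1/(32j)$, and use Lemma 11 with $z_0=t-\Lambda_j'(\alpha)$. Then
$$\log b_{U_{j+1}}(t)\le\Lambda_j(\alpha)+vq(\alpha)-(\alpha-\tfrac12)t-\frac{v}{2^{10}j}+C_2\sqrt v.$$
The last two terms sum to at most $-cv/j$, which proves the claim.

Now integrate (15) with $j=k$, $\alpha=\frac12$ and $\zeta=1/(kv)$, to get $\int b_{U_k}\le2ekv\,e^{\Lambda_k(1/2)}$. By (1), $U_n\succeq G[(n-k)v]\oplus U_k$. Hence (4) gives
$$4e^{-(n+\kappa)v/8}\le2ekv\,\exp(-nv/8-cvH_{k-1}).$$
For large $\mu$, this implies $1+\kappa\ge8c\log k$. Together with $\kappa\ge0$, the lower bound follows. ∎

The same construction shows why a session must end before the next one begins.

**Theorem 12.** *For all sufficiently large $\mu$ and every $n\ge1$, there is an interleaving of $n$ sessions, each with budget $G_\mu$, that is not $\mu\sqrt{21n/20}$-GDP.*

*Proof.* Use the blocks of Lemma 11 with $\alpha=\frac12$, so that $z_\pm=\mp w/16$. Run the first block of every session, and let $z_1$ be the total loss so far. Choose one sign $\sigma$ with $|z_1+nz_\sigma|\ge nw/16$, and run that second block in every session. Summing (13) over the sessions shows that the resulting PLD $L$ satisfies
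$$b_L(0)\le\mathbb E_Q\,e^{Z/2-|Z|/8}\le4^{mn}e^{-nw/8-nw/128}=\exp\Big(-\frac{17}{16}\cdot\frac{nv}8+O(n\sqrt v)\Big).$$
On the other hand, $b_{G[T]}(0)=2\Phi(-\sqrt T/2)=e^{-T/8-O(\log(2+T))}$, where $\Phi$ is the standard normal CDF. Since $21/20<17/16$, we have $b_L(0)<b_{G[21nv/20]}(0)$ for large $v$. ∎

This is consistent with the concurrent composition theorems of [Lyu22, VZ23]. They guarantee $U_1^{\oplus n}$, and consecutive sessions do better than that bound.

## 8 Conclusion and Future Directions

For pure and Gaussian budgets, the failure of the natural filter has a total cost that is bounded in the number of renewals. A curator can use exact accounting within each session and set aside one fixed reserve for the lifetime of the system. For Gaussian budgets, we determined the order of that reserve.

We have not optimized constants, and those in §6 are large. Finding the best ones would matter in practice. We also leave open the case of $(\varepsilon,\delta)$ budgets with $\delta>0$, where the transforms used here exist only on a strip. Finally, Theorem 12 requires large $\mu$, and we do not know the cost of interleaving sessions with small Gaussian budgets.

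## A Proof of Lemma 10

Throughout, $v\ge1$. We use only (8), which is invariant under exchanging $P$ and $Q$.

**Lemma 13.** *Let $Z$ be the loss of some $A\in\mathcal A(G[v])$. Let $T\ge v$ and $T'=T+v+8v^2/T$. Then for every $t$,*
$$\mathcal E:=\log\mathbb E_Q\,e^{Z/2-J_T(t-Z)}\ge-J_{T'}(t)-6v/T.$$

*Proof.* Write $\langle\cdot\rangle_\alpha$ for expectation under the measure with density $e^{\alpha Z}/M_A(\alpha)$ relative to $Q$, and put $X=\frac12+Z/v$. By (8), for $\theta\ge0$,
$$\langle e^{-\theta X}\rangle_0\le e^{\theta^2/2v},\qquad\langle e^{\theta(X-1)}\rangle_1\le e^{\theta^2/2v}.\tag{16}$$
In particular, $\langle X\rangle_0\ge0$, $\langle e^{-X}\rangle_0\le1+1/v$, and $\langle(X-1)_+^2\rangle_1\le2/v$. Increasing $\alpha$ increases $X$ stochastically, so the last two bounds hold for every $\alpha\in[0,1]$.

For all real $x$, we have $x^2\le4(e^{-x}-1+x)+4(x-1)_+^2$. Indeed, the first term suffices when $x\le2$ and the second when $x\ge2$. Hence
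$$\langle X^2\rangle_\alpha\le4\langle X\rangle_\alpha+12/v\qquad(0\le\alpha\le1).\tag{17}$$

By symmetry, assume $t\le0$, and let $a=\frac12+t/(T+v)\le\frac12$. Write $a_+=\max\{a,0\}$. Since $-q(a)\ge a/4$ on $[0,\frac12]$, the definition of $J$ gives $J_{T'}(t)\ge J_{T+v}(t)+2v^2a_+/T$. It therefore suffices to prove
$$\mathcal E\ge-J_{T+v}(t)-\frac{4v^2a_++12v}{2T}.\tag{18}$$

**Case I: $\langle X\rangle_0\le a$.** Then $a\ge0$. Since $\langle X\rangle_1\ge\frac12$, some $\alpha\in[0,1]$ has $\langle X\rangle_\alpha=a$. Under this tilt, $Z$ has mean $z=v(a-\frac12)$ and, by (17), variance at most $4v^2a+12v$. We have $J_T(x)\le T/8+x^2/(2T)$, with equality at $x=t-z$. Jensen's inequality gives
$$\mathcal E\ge\log M_A(\alpha)-(\alpha-\tfrac12)z-\langle J_T(t-Z)\rangle_\alpha\ge-J_v(z)-J_T(t-z)-\frac{4v^2a+12v}{2T},$$
where the second step uses (8). As $J_v(z)+J_T(t-z)=J_{T+v}(t)$, this is (18).

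**Case II: $\langle X\rangle_0>a$.** Put $K=(T+v)a$, so that $J_{T+v}(t)=-t/2+K_+^2/(2(T+v))$. The bound $J_T(x)\le-x/2+(x+T/2)_+^2/(2T)$ and Jensen's inequality under $Q$ give
$$\mathcal E\ge\frac t2-\frac{\langle(K-vX)_+^2\rangle_0}{2T}.$$
So (18) follows once we show
$$\langle(K-vX)_+^2\rangle_0\le K_+^2+(4v-K)va_++12v.$$
If $K\ge2v$, then (17) bounds the left side by $K^2-(2K-4v)v\langle X\rangle_0+12v$. This suffices because $\langle X\rangle_0>a>0$.

If $K<2v$, let $K'=\max\{K,\sqrt v\}$. Then $(K-vX)_+\le K'e^{-vX/K'}$. By (16), the left side is at most
$$K'^2e^{2v/K'^2}\le K'^2+(e^2-1)v\le K_+^2+8v,$$
which again suffices. ∎

*Proof of Lemma 10.* Set $T_0=v$ and $T_{j+1}=T_j+v+8v^2/T_j$. Then $T_j\ge(j+1)v$, so
$$T:=T_n\le(n+1)v+8vH_n\le10nv.$$
Starting from $b_{\mathrm{Id}}\ge e^{-J_{T_0}}$, Lemma 13 with (1) and (4) gives $b_{U_n}\ge e^{-6H_n-J_T}$. Let $u=200\sqrt{TH_n}$, and note that $u\le200T$. We show that $U_n\preceq G[T+u]$, which proves the lemma.

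First suppose $|t|\le T/2+u/4$. The difference $J_{T+u}-J_T$ is nonincreasing in $|t|$. Evaluating it at the endpoint gives
$$J_{T+u}(t)-J_T(t)\ge\frac{u^2}{32(T+u)}\ge6H_n.$$
Hence $b_{U_n}(t)\ge b_{G[T+u]}(t)$.

Next suppose $t>T/2+u/4$, and put $y=(t-T/2)/\sqrt T\ge50$. Applying (8) conditionally to each session shows that the PLD $L$ of any $n$-session interaction has $M_L(\alpha)\le e^{Tq(\alpha)}$ for $\alpha\ge1$. A Chernoff bound gives $\delta_L(t)\le P(Z>t)\le e^{-y^2/2}$. Meanwhile,
$$\delta_{G[T+u]}(t)\ge\tfrac12\Pr_{Z\sim G[T+u]}[Z>t+1]\ge\tfrac12\Phi(3-y)\ge\frac{e^{-(y-2)^2/2}}{2\sqrt{2\pi}}\ge e^{-y^2/2}.$$
Thus $\delta_{U_n}(t)\le\delta_{G[T+u]}(t)$. The range $t<-T/2-u/4$ follows by exchanging $P$ and $Q$. ∎
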